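# THE PRICE OF NOT KNOWING WHICH COEFFICIENT FUNCTIONS ARE ROUGH

Claude

*Autonomous unpublished manuscript*

In a varying coefficient model, the accuracy attainable for one coefficient function depends on the smoothness of all of them. We ask which rates a single estimator can achieve when none of these degrees of smoothness is known. The errors are standard normal, the design is bounded and nondegenerate but need not be smooth, and rates are determined up to factors $n^{o(1)}$. All Hölder exponents are allowed when the index has dimension $d\le2$; otherwise nuisance exponents in $(1,d/2)$ are excluded.

For any number of coefficients and any $L_r$ or pointwise loss, we give an explicit condition that is sufficient for a family of rates to be attainable, and necessary when the rates are faster than $n^{-1/4}$. With three or more coefficients, adaptation costs a power of $n$ under each of these losses. When $k$ unidentified nuisance coefficients are equally rough and the others are smooth, we find the exact exponent without the $n^{-1/4}$ restriction, for pointwise loss and for $r\le2$.

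*Key words and phrases.* Varying coefficient models, adaptive estimation, unequal smoothness, minimax rate, rough design.

## 1. Introduction.

**1.1. Background.** Consider $n$ independent observations from the varying coefficient model [Hastie and Tibshirani (1993)]

$$Y=\sum_{j=1}^p a_j(U)X_j+\varepsilon,\qquad U\in[0,1]^d,\quad p\ge2. \tag{1.1}$$

The function of interest is $a_p$, and $a_j$ has smoothness $s_j$. Fan and Zhang (1999) showed that a single local fit passes the approximation errors of the rougher coefficients on to a smoother one. For twice differentiable nuisance coefficients and a smooth design, their two-step method recovers the *ideal* rate, that is, the rate available when $a_1,\dots,a_{p-1}$ are known. They stressed that a data analyst does not know beforehand which coefficients are the rough ones. This paper determines what that ignorance costs.

Klopp and Pensky (2015) treated adaptation to unequal smoothness under a quadratic risk for the whole coefficient vector. Van de Geer and Muro (2014) obtained componentwise ideal rates in additive models.

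When the nuisance functions and the design are rough, the ideal rate may be out of reach. The best studied case is $p=2$ with an intercept and a binary covariate, where $a_2$ is a conditional treatment effect. Rates for known smoothness were obtained by Gao and Han (2020), Kennedy, Balakrishnan, Robins and Wasserman (2024), Hou and Li (2026) and Liu and Neykov (2026). That model has one nuisance coefficient, so the question of which one is rough does not arise.

**1.2. Rough coefficients of unknown identity.** Let $d=1$, and suppose that $a_1$ has smoothness $\alpha<1/2$. A contrast of two observations within distance $\delta$ cancels $a_1$ up to $\delta^\alpha$. If $n\delta<1$, there are about $n(n\delta)$ such pairs. This device appears in Robins, Li, Tchetgen and van der Vaart (2008) and in Gao and Han (2020). Cancelling two rough coefficients takes triples, of which there are only $n(n\delta)^2$.

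Now suppose that just one of $a_1,a_2$ is rough. One of the two pair estimators is then accurate, and one might hope to select it from the data. In ordinary regression, adaptation costs at most a logarithm [Lepskii (1990)]. Here it costs a power of $n$. For example, the classes $s=(1/4,2,4)$ and $s'=(2,1/4,4)$ each have minimax $L_2$ exponent $8/25$, while their union has exponent $3/10$.

Our main theorem covers arbitrary families of smoothness vectors. For rates faster than $n^{-1/4}$, the obstruction between two classes is determined exactly by their coordinatewise minimum $s\wedge s'$, and there are no obstructions beyond the pairwise ones. A second theorem shows that at slower rates, squared residuals begin to reveal which coefficients are rough.

Several ideas come from earlier work. Pairwise criteria for adaptation occur in the theory of Cai and Low (2005) for linear functionals in Gaussian white noise. Estimation by comparing candidates follows Le Cam and Birgé; see Birgé (2006). Aronow and Lopatto (2026) used priors with prescribed density-weighted moments, combined through a partition of unity and reweighted by their total mass. We build such priors on a tree of scales, so that a coarse cell may contain a growing number of observations.

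**1.3. Outline of the paper.** Section 2 defines the exponents. Section 3 states the results and Section 4 gives examples. The estimators and the least favorable priors are constructed in Section 5, which contains all proofs.

## 2. Formulas for the exponents.

Put $q=p-1$. Call $s\in(0,\infty)^p$ *admissible* if none of $s_1,\dots,s_q$ lies in $(1,d/2)$. Every vector is admissible when $d\le2$, and $s\wedge s'$ is admissible whenever $s$ and $s'$ are.

Let $y=d/s_p$, and let $x_1\ge\dots\ge x_q$ be the numbers $d/s_1,\dots,d/s_q$ in decreasing order. For $t\ge0$, define

$$\nu_0=1,\qquad b_j=\min\Big\{0,\ \max_{1\le i\le j}(\nu_{i-1}-tx_i)\Big\},\qquad \nu_j=\nu_{j-1}+b_j, \tag{2.1}$$

and set

$$N_s(t)=\nu_q,\qquad \omega_s(t)=N_s(t)-2t.$$

In the proofs, $n^{\nu_j}$ is the number of contrasts available for cancelling the $j$ roughest nuisance coefficients to accuracy $n^{-t}$.

Clearly $b_1\le\dots\le b_q\le0$. By induction, each $b_j$ is continuous in $(s,t)$ and nonincreasing in $t$. Also, $N_s(t)=1$ exactly when $tx_1\le1$. Beyond that point $N_s$ decreases at rate at least $x_1$.

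For a continuous function $\omega$ with $\omega(0)>0$ and $\omega(t)+2t$ nonincreasing, let

$$\tau_r(\omega,y)=\min\{t+\omega(t)/r:\ 0\le\omega(t)\le yt\},\qquad 1\le r\le\infty. \tag{2.2}$$

For $r=\infty$ this is the root of $\omega(t)=yt$. For $r\le2$ it is the zero of $\omega$. We write

$$\tau_r(s)=\tau_r(\omega_s,y),\qquad \rho^*(s)=\tau_\infty(s).$$

Both are continuous in $s$.

Suppose that $k$ of the $x_j$ equal $x>2$ and the rest are at most 2. Then (2.1) gives

$$N_s(t)=\bar N_k(t):=1+k\min(0,1-tx)\qquad\text{whenever }\bar N_k(t)\ge2t. \tag{2.3}$$

The root of $\bar N_k(t)=mt$ is

$$T(k,m)=\min\Big\{\frac1m,\ \frac{k+1}{m+kx}\Big\},$$

so in this case $\rho^*(s)=T(k,2+y)$.

## 3. Main results.

Let $\mathcal H_K(\beta)$ be the class of functions on $[0,1]^d$ whose derivatives up to order $\ell=\lceil\beta\rceil-1$ are bounded by $K$, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $K$. Let $\mathcal P_K(s)$ consist of the laws (1.1) that satisfy the following conditions.

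1. The error $\varepsilon$ is standard normal and independent of $(U,X)$.
2. The density of $U$ lies between $1/K$ and $K$.
3. $|X|\le K$, and the eigenvalues of $E(XX^T\mid U)$ are at least $1/K$.
4. $a_j\in\mathcal H_K(s_j)$ for $j=1,\dots,p$.

The loss is $\|\hat a-a_p\|_r$. For $r=\infty$, all results hold both for the supremum norm and for the absolute error at a fixed point $u_0$.

Let $\mathcal S$ be any set of admissible vectors. A function $\rho:\mathcal S\to[0,\infty)$ is *attainable* if one sequence of estimators satisfies

$$\sup_{\mathcal P_K(s)}E\|\hat a-a_p\|_r=O(n^{-\rho(s)+\eta})\qquad\text{for all }s\in\mathcal S,\ K\ge4p,\ \eta>0.$$

**THEOREM 1.** *Let $1\le r\le\infty$, and consider the conditions*

$$\rho(s)\le\rho^*(s), \tag{3.1}$$

$$\min\{\rho(s),\rho(s')\}\le\tau_r(s\wedge s'). \tag{3.2}$$

(i) *If they hold for all $s,s'\in\mathcal S$, then $\rho$ is attainable.*

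(ii) *If $\rho$ is attainable, then (3.1) holds for every $s\in\mathcal S$, and (3.2) holds whenever its left side exceeds $1/4$.*

*In particular, a function $\rho>1/4$ is attainable if and only if (3.1) and (3.2) hold throughout $\mathcal S$.*

Taking $\mathcal S$ to be a single point identifies $\rho^*$ as the benchmark for known smoothness. For $p=2$ it equals $\min\{1/(2+y),\,2/(2+x_1+y)\}$, in agreement with Gao and Han (2020). Condition (3.2) is the price of adaptation.

The next theorem treats the case in which only the identity of the rough coefficients is unknown. It has no restriction on the rate.

**THEOREM 2.** *Let $1\le k<q$, $0<\alpha\le1$, $\alpha<d/2\le\gamma$ and $\beta>0$. Let $\mathcal S$ consist of the vectors with $s_p=\beta$, with $k$ nuisance exponents equal to $\alpha$, and with the others equal to $\gamma$. Put $x=d/\alpha$, $y=d/\beta$ and $k'=\min(2k,q)$. The largest constant attainable on $\mathcal S$ is*

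$$\max\{T(k',2+y),\ T(k,4+y)\}\qquad\text{if }r=\infty, \tag{3.3}$$

$$\min\big[T(k,2+y),\ \max\{T(k',2),\ T(k,4)\}\big]\qquad\text{if }1\le r\le2. \tag{3.4}$$

For large $\beta$, both expressions are strictly below $T(k,2+y)$. Since every $L_r$ norm dominates the $L_1$ norm, it follows that *when $p\ge3$, no estimator attains the minimax exponent on all admissible classes, for any $r$.*

REMARK 1. Suppose that $2k\le q$. Then (3.3) equals $T(2k,2+y)$ exactly when this number is at least $1/(6+y)$. In that range, $k$ rough coefficients in unknown positions cost as much as $2k$ in known positions, like errors and erasures in coding. Below it, a quadratic test does better. Hence some restriction on the rate is needed in Theorem 1(ii).

The ideal exponent $1/(2+y)$ equals $\rho^*(s)$ exactly on the set $\mathcal O=\{s:x_1\le2+y\}$. It is natural to require the ideal rate on all of $\mathcal O$, and to ask what remains possible elsewhere.

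**THEOREM 3.** *Let $d\le2$ and $\mathcal S=(0,\infty)^p$. Define*

$$\rho^\dagger(s)=\begin{cases}\min\{1/(2+y),\ 1/x_1\},& r=\infty,\\ \min\{\rho^*(s),\ p/(2+qx_1)\},&1\le r\le2.\end{cases}$$

*Then $\rho^\dagger$ is attainable and equals the ideal exponent on $\mathcal O$. Every $\rho$ with these two properties satisfies $\rho\le\rho^\dagger$ if $r=\infty$, and $\rho\le\max(\rho^\dagger,1/4)$ if $r\le2$.*

REMARK 2. For $r=\infty$, the rate in Theorem 3 is the ideal rate plus $h_0^{\min_{j<p}s_j}$, with $h_0=n^{-1/d}$. This has the form of the two-step error of Fan and Zhang (1999), with the initial bandwidth reduced to the spacing of the data. A polynomial improvement on any one class forces a polynomial loss on some class in $\mathcal O$.

REMARK 3. The lower bounds use discontinuous designs, and we make no claim about them under smoothness assumptions on the design. The constant $K=4p$ suffices for Theorems 1 and 3. The lower bound in Theorem 2 uses nearly collinear covariates and may need a larger $K$. For general families, the exact condition at exponents up to $1/4$ remains open. The estimators establish attainability and are not designed for fast computation.

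## 4. Examples.

Throughout this section $p=3$ and $s_3=4$.

*Example 1.* One of $a_1,a_2$ has smoothness $\alpha$ and the other has smoothness 2. Theorem 2 gives the following exponents.

| $d$ | $\alpha$ | Identity known | Unknown, $L_2$ | Unknown, pointwise |
|---|---|---|---|---|
| 1 | 4/9 | 4/9 | 4/9 | 4/9 |
| 1 | 1/4 | 8/25 | 3/10 | 12/41 |
| 1 | 1/10 | 8/49 | 1/7 | 8/57 |
| 3 | 1 | 8/23 | 8/23 | 12/35 |

The third row is governed by the quadratic test. The last row shows that in dimension three the pointwise price is already paid for a Lipschitz coefficient.

*Example 2.* Let $d=1$, $r=2$, $s=(1/4,2,4)$ and $s'=(2,1/3,4)$. Then $\rho^*(s)=8/25$ and $\rho^*(s')=8/21$. On $[2/7,1/3]$ we have $N_{s\wedge s'}(t)=4-11t$, so $\tau_2(s\wedge s')=4/13$. By Theorem 1 there are exactly two maximal attainable pairs of exponents, $(8/25,4/13)$ and $(4/13,8/21)$.

## 5. Proofs.

Constants $c,C>0$ do not depend on $n$, which is taken large. We write $z_j=tx_j$, use $|E|$ for Lebesgue measure and $e_j$ for unit vectors, and label the nuisance coordinates in the order of (2.1) when convenient. Randomized estimators are allowed, since randomization can be removed by Jensen's inequality.

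### 5.1. Comparing and selecting estimators.

**LEMMA 1.** *Fix an admissible $s$ and positive $K,C_0,t,\eta$. Let $W$ be a dyadic cube, and let $g,g'$ be measurable functions bounded by $C_0$ on $W$. Suppose that $|g-g'|\ge n^{-t}\log n$ on a measurable set $E\subset W$.*

(a) *If $|E|\ge n^{2t-N_s(t)+\eta}$, there is a rule for choosing between $g$ and $g'$, based on $\lfloor n/2\rfloor$ observations, with the following property. Under every law in $\mathcal P_K(s)$ for which one of the two functions is within $C_0n^{-t}$ of $a_p$ on $W$, that function is chosen with probability at least $1-\exp(-n^{\eta/2})$.*

(b) *If $|E|\ge n^{4t-N_s(t)+\eta}$, there is such a rule whose guarantee for $g'$ holds even when $a_1,\dots,a_q$ are only assumed to be bounded by $K$.*

PROOF. In both cases $N_s(t)>2t$. We use a Poisson number of observations with mean $n/4$. This number exceeds $n/2$ with probability at most $e^{-cn}$.

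*Cells.* Divide $\{1,\dots,q\}$ into maximal runs on which $b_j$ is constant. For a run $\{j,\dots,k\}$ we have $b_j=\min(0,\nu_{j-1}-z_j)$. Its *cells* are the largest dyadic cubes of volume at most $n^{b_j-\nu_{j-1}}$.

Cells of earlier runs lie in cells of later runs. All cells have volume at most $n^{-\nu_q}<|E|$, so those meeting $E$ lie in $W$. For $i$ in the run, a cell has volume at most $n^{-z_i}$. On it, $a_i$ is therefore within $Cn^{-t}$ of a polynomial of degree less than $s_i$.

Let $D_i$ be the dimension of this polynomial space. If $b_i<0$, then $z_i>\nu_{i-1}>2t$, so $s_i<d/2$. Admissibility then gives $s_i\le1$ and $D_i=1$. For each $i$, fix $D_i$ subcubes of the unit cube such that evaluating the monomial basis at one point from each subcube gives a determinant bounded away from zero. Rescale the subcubes and the basis to each cell.

*Clusters.* Before the first run, a *cluster* is a single observation, which is its own *root*. A cluster of the run $\{j,\dots,k\}$ is a union of disjoint clusters of the preceding run, all lying in one cell. One of them supplies the new root. For each $i$ in the run there are $D_i$ others, with one root in each of the $D_i$ subcubes. These roots receive the label $i$.

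We claim that, for a Poisson process with intensity at least a fixed multiple of $n$, and any measurable subset $F$ of a cell,

$$P(\text{some cluster of the run has its root in }F)\ge cn^{\nu_k}|F|. \tag{5.1}$$

Split the process into $1+\sum_{i=j}^kD_i$ independent parts. In each part, a cluster of the preceding run has its root in a given subset $F'$ of the cell with probability at least

$$1-\exp(-cn^{\nu_{j-1}}|F'|)\ge c'n^{\nu_{j-1}}|F'|.$$

This is immediate for $j=1$. Otherwise it follows from induction and independence of the smaller cells. The displayed inequality uses $n^{\nu_{j-1}}|F'|\le n^{b_j}\le1$.

Take $F'=F$ in one part and the prescribed subcubes in the others. The product of the bounds is at least $cn^{\nu_{j-1}+b_j\sum D_i}|F|$. Either $b_j=0$ or every $D_i=1$, so the exponent equals $\nu_k$. This proves (5.1).

Using only the $U$'s, select one final cluster rooted in $E$ from every cell of the last run that has one. Label its root $p$. By (5.1) and Chernoff's inequality, the number $H$ of selected clusters is at least $cn^{\nu_q}|E|$, except with probability $e^{-cn^\eta}$.

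*Contrasts.* For a selected cluster, form a matrix whose rows are its observations $l$. For each constituent cluster $A$, including the whole, and each $i$ in the run of $A$, include the $D_i$ columns

$$X_{li}\,\pi(U_l)\,1(l\in A),$$

where $\pi$ ranges over the rescaled basis. There is one more row than there are columns.

Let $\lambda_l$ be the cofactors of an appended last column. They are bounded and orthogonal to all existing columns. For a vector function $f$, put $\Lambda(f)=\sum_l\lambda_lX_l^Tf(U_l)$. Polynomial approximation gives

$$|\Lambda(a-ge_p)|\le Cn^{-t} \tag{5.2}$$

under any law in $\mathcal P_K(s)$ with $|a_p-g|\le C_0n^{-t}$ on $W$.

The determinant $\Lambda(f)$ is multilinear in the vectors $X_l$. Substitute for each $X_l$ the unit vector of its label. The result is, up to sign, $f_p(U_{\rm root})$ times a product of the polynomial evaluation determinants. Hence one coefficient of the multilinear form has modulus at least $c|f_p(U_{\rm root})|$.

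Condition 3 and the Paley–Zygmund inequality give $P(|v^TX|\ge c|v|\mid U)\ge c$ for every vector $v$. Applying this to one $X_l$ at a time yields

$$P\{|\Lambda(f)|\ge c_1|f_p(U_{\rm root})|\ \big|\ \text{all }U\text{'s}\}\ge c_1. \tag{5.3}$$

These events are conditionally independent across the selected clusters.

*The rules.* For (a), retain the clusters with $|\Lambda((g-g')e_p)|\ge c_1n^{-t}\log n$, and choose the sign of $\lambda$ to make this contrast positive. By (5.3), at least $cH$ clusters are retained, except with probability $e^{-cH}$. Average

$$\sum_l\lambda_l\{Y_l-X_{lp}(g+g')(U_l)/2\}$$

over them, and choose $g$ if the average is positive.

By (5.2), the conditional mean of the average is at least $n^{-t}$ when $g$ is the accurate function, and at most $-n^{-t}$ when $g'$ is. The noise is normal with variance at most $C/H$. The error probability is thus at most $\exp(-cHn^{-2t})$.

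For (b), let $Z=\sum_l\lambda_l\{Y_l-X_{lp}g(U_l)\}$, and average $Z^2-|\lambda|^2$ over all selected clusters. Given the covariates, the mean is the average of $\Lambda(a-ge_p)^2$. If $g$ is accurate, this is at most $Cn^{-2t}$ by (5.2). If $g'$ is accurate, (5.3) shows that it is at least $cn^{-2t}\log^2n$, except with probability $e^{-cH}$. The latter bound uses no smoothness.

Choose $g'$ when the average exceeds $n^{-2t}\log n$. The summands are conditionally independent and uniformly subexponential, so Bernstein's inequality bounds the error probability by $2\exp(-cHn^{-4t})$. □

**LEMMA 2.** *Fix $K$, $r$ and finitely many pairs $(s^i,t_i)$, with $s^i$ admissible and $0<t_i<\rho^*(s^i)$. Suppose that for each $i\ne j$ there is a function $\omega$ as in (2.2) such that*

$$\omega(t)\le\max\{0,\ N_{s^i\wedge s^j}(t)-2t,\ N_{s^i}(t)-4t\}\quad\text{for all }t$$

*and $\min(t_i,t_j)\le\tau_r(\omega,y)$, where $y=d/\min(s^i_p,s^j_p)$. Then, for every small $\eta>0$, there is a bounded estimator with risk $O(n^{-t_i+4\eta})$ on each $\mathcal P_K(s^i)$.*

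PROOF. *Pilot estimators.* Use the first half of the sample. Fix $i$ and $t\in(t_i,\rho^*(s^i))$. Partition the domain into dyadic cubes $W$ of side comparable to $n^{-t/s^i_p}$.

On each $W$, consider the polynomials of degree less than $s^i_p$ with coefficients in $n^{-1}\mathbb Z\cap[-C,C]$. There are polynomially many, and one of them is within $Cn^{-t}$ of $a_p$. If two differ by at least $n^{-t}\log^2n$ somewhere on $W$, equivalence of norms on polynomials shows that they differ by at least $n^{-t}\log n$ on a fixed fraction of $W$. Since $t<\rho^*(s^i)$, Lemma 1(a) applies to each such pair.

Choose a polynomial that loses no comparison, or an arbitrary candidate if there is none. Under $\mathcal P_K(s^i)$, with probability $1-o(n^{-1})$, the accurate polynomial wins all its comparisons on every $W$. The chosen piecewise polynomial then has error at most $2n^{-t}\log^2n$.

Replace it by the nearest element $\hat g_i$ of a finite $n^{-1}$-net of $\mathcal H_K(s^i_p)$ in the supremum norm. On the same event, $\|\hat g_i-a_p\|_\infty\le n^{-t_i}$.

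*Conflicts.* For $i<j$, put $t=\min(t_i,t_j)$ and $\Delta=\hat g_i-\hat g_j$. For $t'$ in the grid $\{t,t-\eta,\dots\}\cap(0,t]$, let $E_{t'}=\{|\Delta|\ge n^{-t'}\log n\}$. Say that $i$ and $j$ *conflict* if $|E_{t'}|\ge n^{-\omega(t')+\eta}$ at some grid point. We show that

$$\|\Delta\|_r\le n^{-t+4\eta}\qquad\text{if there is no conflict.} \tag{5.4}$$

Apply Taylor's theorem on a cube of volume $c\|\Delta\|_\infty^y$ containing a maximizer of $|\Delta|$. Together with equivalence of norms on polynomials, this gives

$$|\{|\Delta|\ge\|\Delta\|_\infty/2\}|\ge c\|\Delta\|_\infty^y.$$

Let $t_*$ solve $\omega(t_*)=yt_*$, and let $t_0$ be the largest grid point not exceeding $t_*-\eta$. Then $\omega(t_0)\ge yt_0+2\eta$. Absence of conflict therefore forces $\|\Delta\|_\infty<2n^{-t_0}\log n$. This proves (5.4) if $t_0=t$. It also proves it if $r=\infty$, since then $t\le t_*$.

In the remaining case,

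$$\int|\Delta|^r\le(n^{-t}\log n)^r+\sum_{t'>t_0}(2n^{-t'+\eta}\log n)^r\,n^{-\omega(t')+\eta}.$$

If $t'\ge t_*$, then $t'$ is feasible in (2.2), because $\tau_r(\omega,y)$ does not exceed the zero of $\omega$. Hence $t'+\omega(t')/r\ge t$. If $t_*-\eta<t'<t_*$, comparison with $t_*$ gives $t'+\omega(t')/r\ge t-\eta$. This proves (5.4).

*Selection.* Compare every conflicting pair by Lemma 1, with $W=[0,1]^d$ and the second half of the sample. A conflict implies $\omega(t')>0$, so either part (a) applies with $s^i\wedge s^j$ and a larger $K$, or part (b) applies with $s^i$.

Among the undefeated pilots, select one with the largest $t_j$. If there is none, select the first pilot. Under $\mathcal P_K(s^i)$, pilot $i$ is accurate and undefeated with probability $1-o(n^{-1})$. The selected pilot then has $t_j\ge t_i$ and does not conflict with $i$. Now apply (5.4). □

### 5.2. Least favorable priors.

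We start with a form of Lindeberg's replacement argument.

**LEMMA 3.** *Let $Y=\mu+\sum_vF_v\zeta_v+\varepsilon$, where $\varepsilon\sim N(0,I_n)$ is independent of the finite sequence $(\zeta_v)$. Suppose that the $\zeta_v$ are uniformly bounded vectors of fixed dimension. Suppose also that each has standard normal moments up to degree $J$, conditionally on its predecessors. Then*

$$\mathrm{TV}\Big\{\mathcal L(Y),\ N\Big(\mu,I+\sum_vF_vF_v^T\Big)\Big\}\le C\sum_v\|F_v\|^{J+1}.$$

*Moreover, if $\Sigma,\Sigma'\succeq I$, then*

$$\mathrm{TV}^2\{N(\mu,\Sigma),N(\mu',\Sigma')\}\le|\mu-\mu'|^2+\|\Sigma-\Sigma'\|_F^2. \tag{5.5}$$

PROOF. Replace the $\zeta_v$ by independent standard normal vectors, starting with the last. At each replacement, expand the density of $\varepsilon$ to order $J$ in the shift $F_v\zeta_v$. The polynomial terms have the same conditional expectation before and after. The remainder has $L_1$ norm at most $C_J|F_v\zeta_v|^{J+1}$, where $C_J$ does not depend on $n$ by rotation invariance.

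The symmetrized Kullback–Leibler divergence of the two normal laws is

$$\tfrac12\mathrm{tr}\{(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}\}+\tfrac12(\mu-\mu')^T(\Sigma^{-1}+\Sigma'^{-1})(\mu-\mu').$$

Pinsker's inequality now gives (5.5). □

*A forest of cells.* Fix $t$ and $L\ge1$ with $b_L<0$ in (2.1). Then

$$\nu_{j-1}-z_j\le b_j\le b_L<0\qquad(j\le L). \tag{5.6}$$

Put $\delta_j=n^{-z_j/d}$ and $\varphi(u)=\prod_{i=1}^d(1-|u_i|)_+$. A *node of level $j$* is a sequence $v=(\iota_L,\dots,\iota_j)$ in $\mathbb Z^d$ for which

$$\phi_v(u)=\prod_{i=j}^L\varphi(u/\delta_i-\iota_i)$$

is not identically zero on $[0,1]^d$. Let $B_v=\{\phi_v>0\}$.

The children of a node are its extensions by one entry, and their functions sum to $\phi_v$. Each level is a partition of unity, with at most $2^{dL}$ nonzero terms at any point. There are $O(n^{z_1})$ nodes. Nodes of level 1 are *leaves*. The children of a leaf $v$ are the observations in $B_v$, so an observation may belong to several leaves.

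The covariate $X$ will be one of the rows of a $p\times p$ matrix $\Gamma$ with columns $\gamma_1,\dots,\gamma_p$. The row number is the *type* of the observation. Let $\mathscr D$ denote all the observed indices and types.

We attach a subspace of $\mathbb R^p$, called a *state*, to each observation and each node. An observation of type $l$ has state $\mathrm{span}(e_l)$. For a node $v$ of level $j$, let $R_v$ be the sum of the states of its children. Its own state is

$$S_v=R_v\cap\gamma_j^\perp.$$

Thus $S_v$ records contrasts of types that cancel the first $j$ coefficients.

The set $\mathcal L_j$ of possible nonzero states at level $j$ is finite and depends only on $\gamma_1,\dots,\gamma_j$. Here $\mathcal L_0$ is the set of coordinate lines, and $\mathcal L_j$ is generated from all sums of members of $\mathcal L_{j-1}$. Choose the columns successively, with $\Gamma$ close to the identity, so that no member of $\mathcal L_{j-1}$ is orthogonal to $\gamma_j$. Then

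$$\dim S_v=(\dim R_v-1)_+. \tag{5.7}$$

Let the vector $\mathbf m_v$, indexed by $\mathcal L_{j-1}$, count the children of $v$ in each nonzero state. Write $|\mathbf m_v|$ for the total count. The state $S_v$ is a function $S(\mathbf m_v)$ of this vector. Call $\mathscr D$ *regular* if $|\mathbf m_v|\le M$ for every node.

**LEMMA 4.** *Uniformly over designs in which the density of $U$ is at most 2, a node $v$ of level $j$ satisfies*

$$P(S_v\ne\{0\})\le Cn^{\nu_j-z_j}.$$

*For a sufficiently large constant $M$, the sample is regular with probability tending to one, uniformly over the same designs.*

PROOF. States can only grow when observations are added. At the cost of a factor 2, we may therefore use a Poisson number of observations with mean $2n$.

First define states by the same rule on nested grids of disjoint cubes, with sides comparable to $\delta_1,\dots,\delta_L$. By (5.7), the dimensions are dominated by a recursion of the type studied by Derrida and Retaux (2014). We claim that a cube $Q$ of level $j$ satisfies

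$$P(\dim S_Q\ge m)\le Cn^{\nu_{j-1}-z_j+mb_j}\qquad(m\ge1). \tag{5.8}$$

For $j=1$, the event requires $m+1$ observations in $Q$, which gives the bound.

For $j>1$, it requires distinct subcubes with state dimensions at least $m_1,\dots,m_e\ge1$, where $\sum m_i=m+1$. Summing the induction bound over the $O(n^{z_{j-1}-z_j})$ choices of the $i$th subcube gives $Cn^{\nu_{j-1}-z_j+(m_i-1)b_{j-1}}$. By independence, the probability is at most

$$C\sum_{e=1}^{m+1}n^{e(\nu_{j-1}-z_j)+(m+1-e)b_{j-1}}.$$

Now (5.8) follows from (5.6) and $b_{j-1}\le b_j$.

Return to the overlapping nodes. Each $R_v$ is spanned by the states of at most $p$ children. So if $S_v\ne\{0\}$, this remains true when only a suitable set $A$ of at most $p^L$ observations is kept.

Take nested dyadic grids with sides in $[C_1\delta_i,2C_1\delta_i)$, and translate them by a common uniform shift. Two points in the support of a level-$i$ node are separated by the $i$th grid with probability at most $2d/C_1$. For large $C_1$, with probability at least $1/2$, no such pair in $A$ is separated at its level.

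On that event, induction on the level shows that the state of a node $v'$ computed from $A$ is contained in the state of the cube holding $A\cap B_{v'}$. Hence one of the at most $2^d$ cubes of level $j$ meeting $B_v$ has a nonzero state. Averaging (5.8), with $m=1$, over the shift proves the first assertion.

Suppose that a node of level $j\ge2$ has more than $M$ children with nonzero states. At least $M/2^d$ of them have last entries of the same parity, and therefore disjoint supports. By the first assertion and (5.6), this has probability at most $(Cn^{b_L})^{M/2^d}$. The same bound holds for a leaf by the Poisson tail. A union bound over the nodes completes the proof. □

The coefficient functions must be chosen before the sample is drawn. The next lemma shows that, when the design is also random, their posterior moments can still be prescribed as functions of the sample.

**LEMMA 5.** *Fix $M$, $J$ and the dimension of vectors $\xi_v$ attached to the nodes. There are constants $\eta_0,R_0>0$ with the following property.*

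*For each node $v$ and each $|\mathbf m|\le M$, let $G_{v,\mathbf m}$ be a law whose moments up to degree $J$ are within $\eta_0$ of the standard normal moments. It may depend measurably on the values of $\xi$ at the ancestors of $v$. Then there is a joint prior for the design and for vectors $|\xi_v|\le R_0$ such that:*

(i) *The density of $U$ lies in $[1/2,2]$, and each type has conditional probability at least $1/(2p)$. The prior law of the design does not depend on the laws $G_{v,\mathbf m}$.*

(ii) *Given a regular $\mathscr D$ and all $\xi$'s outside the subtree rooted at $v$, the vector $\xi_v$ has the moments of $G_{v,\mathbf m_v}$ up to degree $J$.*

*When $L=1$, the matrix $\Gamma$ may be arbitrary, and the constants do not depend on it.*

PROOF. Give each node of level $j$ a variable $\theta_v\in[1-\eta_j,1+\eta_j]^{\mathcal L_{j-1}}$. Integrals over this cube are taken with respect to the uniform probability measure. Set $\theta_v(\{0\})=1$.

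Monomials are linearly independent on the cube. Hence there are polynomials $\chi_{\mathbf m}$ with

$$\int\chi_{\mathbf m}(\theta)\,\theta^{\mathbf m'}=1(\mathbf m=\mathbf m')\int\theta^{\mathbf m},\qquad|\mathbf m|,|\mathbf m'|\le M.$$

Given the variable $\theta'$ of the parent, draw $\theta_v$ from the density

$$\pi(\theta\mid\theta')=1+\sum_{|\mathbf m|\le M}\{\theta'(S(\mathbf m))-1\}\chi_{\mathbf m}(\theta).$$

At level $L$, use $\theta'\equiv1$. This function integrates to one because $S(\mathbf 0)=\{0\}$. It is at least $1/2$ if $\eta_2,\eta_3,\dots$ are chosen successively small. By construction,

$$\int\theta^{\mathbf m}\pi(\theta\mid\theta')=\theta'(S(\mathbf m))\int\theta^{\mathbf m}. \tag{5.9}$$

Define the bounded functions

$$I_{\mathbf m}(\theta,\theta')=\theta'(S(\mathbf m))\chi_{\mathbf m}(\theta)/\pi(\theta\mid\theta').$$

Write $\mathfrak m(G)$ for the vector of moments of $G$ of degrees 1 to $J$, and $\mathfrak m_0$ for the standard normal vector. The product Gauss–Hermite rule with $J+1$ nodes per coordinate has positive weights and moments $\mathfrak m_0$. Monomials of degree at most $J$ are linearly independent on its nodes. A linear perturbation of the weights therefore realizes every moment vector close to $\mathfrak m_0$.

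For small $\eta_0$ we may thus draw $\xi_v$ on these nodes, given the $\theta$'s and the ancestral $\xi$'s, with moments

$$\mathfrak m_0+\sum_{|\mathbf m|\le M}I_{\mathbf m}(\theta_v,\theta')\{\mathfrak m(G_{v,\mathbf m})-\mathfrak m_0\}. \tag{5.10}$$

All draws are made from the top down, conditionally independently across branches. Call their joint law $\Pi$.

For an index $u$ and a type $l$, put

$$\Phi(u,l)=\prod_{\text{leaves }v:\ u\in B_v}\theta_v(\mathrm{span}(e_l)),\qquad Z=\sum_l\int\Phi(u,l)\,du.$$

The design density is $\Phi/Z$, and the prior is proportional to $Z^n\,d\Pi$. Take $\eta_1$ so small that $3/4\le\Phi\le4/3$. This gives (i).

The factor $Z^n$ cancels the normalization in the likelihood. The posterior given $\mathscr D$ is therefore proportional to $\prod_{\text{leaves}}\theta_v^{\mathbf m_v}\,d\Pi$. For regular $\mathscr D$, (5.9) shows by induction that integrating out the subtree rooted at $v$ leaves $\theta'(S_v)$, times a factor depending only on $\mathscr D$.

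Given $\mathscr D$ and all variables outside that subtree, $\theta_v$ thus has density proportional to $\theta^{\mathbf m_v}\pi(\theta\mid\theta')$. Under this density, $I_{\mathbf m}$ has mean $1(\mathbf m=\mathbf m_v)$. The likelihood does not involve the $\xi$'s, so (5.10) remains valid given $\theta_v$. Averaging it proves (ii). □

**LEMMA 6.** *Let $s,s'$ be admissible, $K\ge4p$ and $1\le r\le\infty$.*

(a) *If $t>\rho^*(s)$, the minimax risk over $\mathcal P_K(s)$ is at least $cn^{-t}$.*

(b) *Put $y=d/\min(s_p,s_p')$. If $t>0$, $w\ge0$, $\omega_{s\wedge s'}(t)<w\le yt$ and $4t+w>1$, the minimax risk over $\mathcal P_K(s)\cup\mathcal P_K(s')$ is at least $cn^{-t-w/r}$.*

PROOF. In (a), put $s'=s$ and $w=yt$. In both parts, compute (2.1) for $\bar s=s\wedge s'$, and let $L$ be the least index with $\nu_L<2t+w$. Put $h=n^{-w/d}$ and $\epsilon=c_0n^{-t}$, where the small constant $c_0$ is chosen last. Fix a smooth function $\psi$ supported in $[-1/4,1/4]^d$, with $\psi(0)=1$.

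Suppose first that $L\ge1$. Then $b_L<0$, and (5.6) gives

$$z_j>2t+w\qquad(j\le L). \tag{5.11}$$

Hence $\delta_j=o(h)$ and, by admissibility, $\bar s_j\le1$ for $j\le L$.

*A nearly invisible direction.* Take scalar $\xi_v$ and constants $\kappa_j$. For a node of level $j$, define $V_v=V_{\rm parent}+\kappa_j\xi_ve_j$, starting from $V_{\rm parent}=e_p$ at level $L$. Put

$$V(u)=\sum_{\text{leaves}}\phi_v(u)V_v=e_p+\sum_{j=1}^L\kappa_je_j\sum_{\text{level }j}\xi_v\phi_v(u).$$

Let $\Psi$ be a translate of $\psi(\cdot/h)$, or a signed sum of translates on a grid of spacing $h$. For $j\le L$, the $j$th coordinate of $\Psi V$ is bounded by $C$ and has Lipschitz constant at most $C/\delta_j$. Since $\delta_j^{\bar s_j}=n^{-t}\le h^{\bar s_p}$, every coordinate of $\epsilon\Psi V$ lies in the corresponding $\mathcal H_K(\bar s_j)$.

If $R_v\ne\{0\}$, choose $g_v\in R_v$ with $g_v^T\gamma_j=1$, depending only on $R_v$ and $j$. Otherwise put $g_v=0$. Apply Lemma 5 with

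$$G_{v,\mathbf m_v}=N(-g_v^T\Gamma V_{\rm parent}/\kappa_j,\ 1).$$

Its hypothesis holds if $\kappa_L,\dots,\kappa_1$ are chosen successively large. Since $\Gamma$ is close to the identity, the designs satisfy conditions 2 and 3 with $K=4p$.

Condition on a regular $\mathscr D$, and let $\zeta_v$ be $\xi_v$ minus the prescribed mean. Ordered by decreasing level, the $\zeta_v$ satisfy the assumptions of Lemma 3. With $P_vf=f-(g_v^T\Gamma f)e_j$, we have $V_v=P_vV_{\rm parent}+\kappa_j\zeta_ve_j$. For a leaf $v_1$ with ancestors $v_2,\dots,v_L$, this gives

$$V_{v_1}=P_{v_1}\cdots P_{v_L}e_p+\sum_{j=1}^L\kappa_j\zeta_{v_j}P_{v_1}\cdots P_{v_{j-1}}e_j. \tag{5.12}$$

Since $R_v=S_v+\mathrm{span}(g_v)$ and $S_v\perp\gamma_j$,

$$\Gamma f\perp S_v\quad\Longrightarrow\quad\Gamma P_vf\perp R_v.$$

Suppose that $S_{v_j}=\{0\}$. Applying this implication down the branch shows that $X_i^TP_{v_1}\cdots P_{v_j}f=0$ for every $f$ and every observation $i$ of the leaf.

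Use (5.12) to write

$$X_i^TV(U_i)=\mu_i^0+\sum_vA_{iv}\zeta_v.$$

All coefficients are bounded, and each row of $A$ has boundedly many nonzero entries. We can have $A_{iv}\ne0$ only if $i$ is joined to $v$ by a branch whose nodes below $v$ all have nonzero states. By regularity, each column has at most $M^L$ nonzero entries. Hence

$$\|A\|_{\rm op}\le C. \tag{5.13}$$

Likewise, $\mu_i^0\ne0$ requires a branch of nonzero states up to and including level $L$. A cube $W$ of side $h$ meets $O(n^{z_L-w})$ nodes of that level. Lemma 4 holds for every design in the prior, and so also for their mixture. Therefore

$$E\Big[1(\text{regular})\,\epsilon^2\sum_{U_i\in W}(\mu_i^0)^2\Big]\le Cn^{\nu_L-w-2t}\to0. \tag{5.14}$$

If $L=0$, take a uniform design, $\Gamma=I$, $V=e_p$ and $A=0$. Then (5.13) and (5.14) hold directly, and no normal approximation is needed below.

*Proof of* (a). Let $\Psi_\sigma$ be a sum of order $h^{-d}$ translates of $\psi(\cdot/h)$ on a grid of spacing $h$, with signs $\sigma$. Set $a=\epsilon\Psi_\sigma V$, and write $\mathbf\Psi_\sigma=\mathrm{diag}(\Psi_\sigma(U_i))$. The law of $\mathscr D$ does not depend on $\sigma$.

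Take $J$ large. By Lemma 3 and (5.13), the law of the responses given a regular $\mathscr D$ is uniformly within $o(1)$ of

$$N(\epsilon\mathbf\Psi_\sigma\mu^0,\ I+\epsilon^2\mathbf\Psi_\sigma AA^T\mathbf\Psi_\sigma).$$

No node meets two bumps, so the covariance does not depend on $\sigma$. By (5.5) and (5.14), changing one sign changes the mixture law of the data by $o(1)$ in total variation.

Assouad's lemma gives an $L_1$ risk of at least $c\epsilon$. A single bump at $u_0$ gives the pointwise bound by Le Cam's two-point inequality. See Tsybakov (2009), Chapter 2, for both inequalities.

*Proof of* (b). Take $\Psi=\psi((\cdot-u_0)/h)$, and divide the coordinates of $\epsilon\Psi V$ between the two classes:

$$(a_j,a_j')=\begin{cases}(\epsilon\Psi\,e_j^TV,\ 0),&s_j\le s_j',\\(0,\ -\epsilon\Psi\,e_j^TV),&s_j>s_j'.\end{cases}$$

This defines priors on $\mathcal P_K(s)$ and $\mathcal P_K(s')$ with the same law of $\mathscr D$. The targets $a_p,a_p'$ are nonrandom and differ by $\epsilon\Psi$.

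Given a regular $\mathscr D$, (5.12) expresses the two response vectors as $\mu+F\zeta+\varepsilon$ and $\mu'+F'\zeta+\varepsilon$, where

$$\mu-\mu'=\epsilon\mathbf\Psi\mu^0,\qquad F-F'=\epsilon\mathbf\Psi A.$$

The $(i,v)$ entries of $F$ and $F'$ are $O(\epsilon)$, and vanish unless $U_i\in B_v\cap\mathrm{supp}\,\Psi$.

With probability tending to one, every $B_v$ contains at most $C(n^{1-z_L}+\log n)$ observations. By (5.11), $1-z_L-2t<1-4t-w<0$. All columns of $F$ and $F'$ then have norm $O(n^{-c})$, with $c$ independent of $J$. For large $J$, Lemma 3 replaces both laws by normal laws with error $o(1)$.

The difference of their covariance matrices is $(F-F')F^T+F'(F-F')^T$. By (5.13), its squared Frobenius norm is at most

$$C\epsilon^2(\|F\|_F^2+\|F'\|_F^2)\le C\epsilon^4\,\#\{i:\Psi(U_i)\ne0\}.$$

The right side has expectation $O(n^{1-w-4t})=o(1)$. Together with (5.5) and (5.14), this shows that the two mixtures are at total variation distance $o(1)$. The two-point inequality gives the bound $c\epsilon h^{d/r}$. □

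### 5.3. Proofs of the theorems.

PROOF OF THEOREM 1. (i) Fix an integer $m$. Round each $s\in\mathcal S\cap[1/m,m]^p$ down to a fine dyadic grid, which preserves admissibility. Pair it with the largest multiple of $1/m$ not exceeding $\rho(s)-1/m$, and discard pairs whose exponent is not positive.

Finitely many pairs result. By uniform continuity of $\rho^*$ and $\tau_r$, they satisfy the assumptions of Lemma 2, with $\omega=\omega_{s^i\wedge s^j}$, once the grid is fine enough. Hölder balls are nested up to a constant factor in the radius. We therefore obtain an estimator whose risk on $\mathcal P_m(s)$ is at most $n^{-\rho(s)+3/m}$, for all $s\in\mathcal S\cap[1/m,m]^p$ and all $n\ge n_m$. For the discarded vectors, boundedness of the estimator suffices. Letting $m$ grow sufficiently slowly with $n$ proves attainability.

(ii) Lemma 6(a) gives (3.1). Suppose that

$$\min\{\rho(s),\rho(s')\}>\max\{1/4,\tau_r(s\wedge s')\}.$$

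Let $t_0$ be a minimizer in (2.2) for $s\wedge s'$, and put $w=\omega_{s\wedge s'}(t_0)$. Choose $t>t_0$ with

$$1/4<t+w/r<\min\{\rho(s),\rho(s')\}.$$

Lemma 6(b) contradicts attainability, provided that $4t+w>1$. This inequality is clear if $r\ge4$ or $w=0$. It also holds if $N_{s\wedge s'}(t_0)=1$, since then $w=1-2t_0$.

In the remaining case, $r<4$, $w>0$ and $N_{s\wedge s'}(t_0)<1$. Then $t_0<1/2$ and $t_0x_1>1$, so $x_1>2$. To the right of $t_0$, the function $\omega_{s\wedge s'}$ decreases at rate at least $2+x_1>r$. This contradicts the minimality of $t_0$, so the case does not occur. □

PROOF OF THEOREM 2. *Upper bound.* The minimum of two vectors in $\mathcal S$ has at most $k'$ nuisance exponents equal to $\alpha$. By (2.3), Lemma 2 applies with

$$\omega(t)=\max\{\bar N_{k'}(t)-2t,\ \bar N_k(t)-4t\}$$

and any common exponent below $\min\{T(k,2+y),\tau_r(\omega,y)\}$. This minimum is (3.3) for $r=\infty$ and (3.4) for $r\le2$. A diagonal choice as in the preceding proof gives attainability.

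*Lower bound.* Lemma 6(a) gives the bound $T(k,2+y)$. For the other terms, take $w=yt$ if $r=\infty$ and $w=0$ if $r\le2$. It suffices to prove a risk bound $cn^{-t}$, for some $K$, whenever

$$\bar N_{k'}(t)<2t+w,\qquad\bar N_k(t)<4t+w. \tag{5.15}$$

If $2t+w>1$, Lemma 6(b) applies. Otherwise $tx>1>w$. Use the forest with $L=1$ and $z_1=tx$, and take $\xi_v\in\mathbb R^k$. Regularity now means that each node contains at most $M$ observations. Fix $M$ as in Lemma 4, fix $J>x$, and let $\eta_0$ be given by Lemma 5. None of these depends on $\Gamma$, which we now choose differently.

Take sets $I,I'\subset\{1,\dots,q\}$ of size $k$ whose union has size $k'$. Let $\Gamma_I,\Gamma_{I'}$ be the corresponding $p\times k$ submatrices, with common columns in the same positions. First fix $\Gamma_I$ with all minors nonzero. Then choose the other columns so that all minors of $\Gamma$ are nonzero and $\Gamma_{I'}$ is as close to $\Gamma_I$ as required below. The resulting designs satisfy conditions 2 and 3 for some $K$.

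Let $\mathcal T$ be the set of types present at a node, and let $\kappa>0$ be small. We prescribe the laws $N(f,I_k)$ and $N(f',HH^T)$ under the two priors, as follows.

- If $|\mathcal T|\le k'$, choose $f,f'=O(\kappa)$ so that $\Gamma_If+\kappa\gamma_p$ and $\Gamma_{I'}f'$ agree in the rows $\mathcal T$. This is possible because the submatrix with rows $\mathcal T$ and columns $I\cup I'$ has full row rank. Otherwise put $f=f'=0$.
- If $|\mathcal T|\le k$, enlarge $\mathcal T$ to $k$ rows, and choose $H$ so that $\Gamma_{I'}H$ and $\Gamma_I$ agree in those rows. Otherwise put $H=I_k$.

Taking $\Gamma_{I'}$ close to $\Gamma_I$ makes every $H$ close to $I_k$. Taking $\kappa$ small afterwards makes all the means small. Lemma 5 then supplies two priors with the same law of $\mathscr D$.

With $\epsilon$ and $\Psi$ as in Lemma 6(b), set

$$a_I=\epsilon\Psi\sum_v\phi_v\xi_v,\qquad a_p=\kappa\epsilon\Psi,\qquad a'_{I'}=\epsilon\Psi\sum_v\phi_v\xi_v',$$

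and set all other coordinates to zero. The Hölder conditions hold as before.

Given a regular $\mathscr D$, each node affects at most $M$ responses. Apply Lemma 3 to the standardized vectors $\xi_v-f$ and $H^{-1}(\xi_v'-f')$. It replaces the two response laws by normal laws, with error $O(n^{tx-t(J+1)})=o(1)$.

A node contributes equally to the two means unless it contains more than $k'$ observations. It contributes equally to the two covariances unless it contains more than $k$. The expected number of nodes that meet $\mathrm{supp}\,\Psi$ and contain more than $m$ observations is

$$O(n^{tx-w+(m+1)(1-tx)})=O(n^{\bar N_m(t)-w}).$$

Each observation belongs to at most $2^d$ nodes. On the regular event, the right side of (5.5) therefore has expectation

$$O(n^{\bar N_{k'}(t)-w-2t}+n^{\bar N_k(t)-w-4t}),$$

which tends to zero by (5.15). The two-point inequality completes the proof. □

PROOF OF THEOREM 3. Since $b_j\ge b_1$,

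$$N_s(t)\ge1+q\min(0,1-tx_1).$$

Hence $\rho^*(s)\ge\min\{1/(2+y),1/x_1\}$, and $\tau_r(s)\ge\min\{1/2,\ p/(2+qx_1)\}$ for $r\le2$. The values of $x_1$ and $y$ for $s\wedge s'$ are the maxima of their values for $s$ and $s'$. Thus $\rho^\dagger$ satisfies (3.1) and (3.2), and is attainable. On $\mathcal O$ we have $2+qx_1\le p(2+y)$, so $\rho^\dagger=1/(2+y)$ there.

Conversely, let $\rho$ be attainable and ideal on $\mathcal O$. Fix $s$ and put $t=\rho(s)$, so that $t\le\rho^*(s)<1/2$. If $tx_1\le1$, then $t\le\rho^\dagger(s)$ for both kinds of loss.

Suppose that $tx_1>1$. Define $s'$ by $d/s_j'=1/t$ for $j<p$ and $y'=d/s_p'=1/t-2$. Then $s'\in\mathcal O$, so $\rho(s')=t$. For $s\wedge s'$, every $z_j$ is at least 1. Hence $\nu_{j-1}-z_j\le\nu_1-1=b_1$ for $j\ge2$, and all the $b_j$ equal $b_1$. Therefore

$$N_{s\wedge s'}(t)=1+q(1-tx_1)<1.$$

If $r\le2$ and $t>1/4$, Theorem 1(ii) requires this number to be at least $2t$. That is, $t\le p/(2+qx_1)$.

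If $r=\infty$, take $t_1<t$ close to $t$ and $w=y't_1$. Then $N_{s\wedge s'}(t_1)<2t_1+w$ and $4t_1+w>1$. Lemma 6(b) contradicts $\rho(s)=\rho(s')=t$. Hence $tx_1\le1$ in this case. □
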